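# Two-sided eigenvalue bounds for the power series preconditioner in primal block-angular problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A specialized interior-point method for primal block-angular problems uses a power series preconditioner for the linking constraints. Its quality depends on the eigenvalues $\lambda_j\in[0,1)$ of a certain matrix. Castro and Cuesta bounded the largest of them from above. We bound all of them from both sides. For a constraint matrix of full row rank and any positive diagonal scaling, $1/(1-\lambda_j)$ equals the ratio of two scaling weights, up to factors that depend only on the constraint matrix. The two weights are selected by a greedy rule. The factors are polynomial for node-arc incidence matrices, but may be large in general. Up to such factors, a multiple of the identity is the best regularization of a given norm. For linear problems with finite bounds and a strictly feasible point, we find how many eigenvalues tend to 1 near the central path. Their distance to 1 has exact order $\mu^2$, where $\mu$ is the barrier parameter, and a regularization of size $O(\mu)$ does not change this order. Deflating one explicit vector for each of these eigenvalues keeps the spectral radius away from 1.

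**Keywords** interior-point methods · primal block-angular problems · preconditioned conjugate gradient · regularizations · maximum weight bases

**Mathematics Subject Classification** 90C06 · 90C51 · 65F08

## 1 Introduction

Large optimization problems often consist of independent blocks tied by linking constraints, as in multicommodity flows. The interior-point method of Castro [4, 5] factorizes the blocks and handles the $l$ linking constraints by preconditioned conjugate gradient (PCG). The preconditioner is a truncated power series in a matrix $D^{-1}C^TB^{-1}C$, defined in Section 2, with eigenvalues $1>\rho=\lambda_1\ge\dots\ge\lambda_l\ge0$.

Let $N_i$ and $L_i$ be the block and linking matrices, and let $\Theta_i$ and $\Theta_0$ be the scaling matrices of the blocks and of the slacks. Castro and Cuesta [6, Theorem 1] proved that, if all the $N_i$ and some $L_i$ have full row rank,

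$$\rho\le\max_j\frac{\gamma_j}{(\xi_j/\zeta_j)^2\Theta_{0j}+\gamma_j}.\tag{1}$$

Here $\gamma_j$ are the eigenvalues of $\sum_iL_i\Theta_iL_i^T$, $\xi$ is an eigenvector for $\rho$, and $\zeta$ lists the coordinates of $\xi$ in an orthonormal eigenbasis of that sum. They deduced that a quadratic regularization lowers this bound, under an assumption on the eigenvectors that holds for generalized upper bound (GUB) constraints.

A small example shows what (1) misses. Take two parallel arcs with a capacity on the first one, so that $N_1=[1\ \ 1]$ and $L_1=[1\ \ 0]$. With weights $\theta_1,\theta_2$ for the arcs and $\theta_0$ for the slack,

$$\rho=\frac{\theta_1}{\theta_0+\theta_1}\cdot\frac{\theta_1}{\theta_1+\theta_2},\tag{2}$$

and (1) is the first factor. If $\theta_1=\theta_2=1$ and $\theta_0=\varepsilon\to0$, the bound tends to 1 while $\rho$ tends to $1/2$. Regularizing the block with $\operatorname{diag}(1,1/\varepsilon)$ lowers the bound, yet it raises $1/(1-\rho)$ from less than 2 to at least $1/(4\varepsilon)$.

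The aim of this work is to replace (1) by an estimate that follows the true spectrum. Theorem 1 shows that, for every constraint matrix of full row rank and every positive diagonal scaling,

$$\frac{t_j}{\kappa_-}\le\frac1{1-\lambda_j}\le\kappa_+t_j,\qquad j=1,\dots,l.$$

Each $t_j$ is a ratio of two scaling weights, and $\kappa_\pm$ depend only on the constraint matrix. The estimate comes from a family of bounds indexed by bases. That family contains the eigenvector-free form of (1), and for any $m\times n$ constraint matrix its best members are within a factor $lmn$ of the true values. We then apply the estimate to regularization, to the limit behaviour of the spectrum, and to deflation.

The preconditioner has been studied further since [6]. Bocanegra, Castro and Oliveira [3] estimate $\rho$ numerically, and switch to another preconditioner in the last iterations. Castro and Nasini relate its quality to the principal angles between block and linking constraints [7], and analyze bipartite networks [8]. Recent eigenvalue bounds for arrow-shaped saddle-point systems [2] are expressed through extreme eigenvalues of auxiliary matrices. Our estimate differs from these results in three ways: (1) it is two-sided for each eigenvalue; (2) its accuracy does not depend on the scaling; (3) it needs no spectral information about the scaled matrices.

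The closest technique is that of Monteiro, O'Neal and Tsuchiya [17], who showed that a maximum weight basis preconditions the normal equations uniformly in the scaling; see also [18]. We apply such bases to a matrix that contains the linking rows twice, with a parameter between the two copies. This parametric greedy algorithm is familiar from two-coloured matroids [11], and the pairing it produces is of the kind used in persistent homology [10]. Combinatorial descriptions of orders of magnitude of eigenvalues are also known in max-plus algebra [1, 13] and for Witten Laplacians [15]. Other borrowed ideas are credited where they are used.

Section 2 fixes the notation. Section 3 proves the bounds, Section 4 applies them to regularization, and Section 5 studies the approach to an optimal solution.

## 2 Outline of the algorithm and its preconditioner

We consider the problem

$$\min\ c^Tx+\tfrac12x^TKx\quad\text{subject to}\quad Ax=b,\quad 0\le x\le u,\tag{3}$$

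where $K$ is diagonal and positive semidefinite, and

$$A=\begin{bmatrix}N\\M\end{bmatrix}\in\mathbb R^{m\times n},\qquad N=[\operatorname{diag}(N_1,\dots,N_k)\ \ 0],\qquad M=[L_1\ \cdots\ L_k\ \ I]\in\mathbb R^{l\times n}.$$

We assume throughout that $A$ has full row rank. No rank condition is imposed on the $L_i$. Except in comparisons with (1), the slack columns may be absent, so equality linking constraints are covered.

Let $z,w>0$ be the multipliers of the bounds, and let $X,Z,U,W$ be the diagonal matrices of $x,z,u,w$. At an interior point, the scaling matrices without and with a regularization $Q\succeq0$ are

$$\hat\Theta=(K+X^{-1}Z+(U-X)^{-1}W)^{-1},\qquad\Theta(Q)=(\hat\Theta^{-1}+Q)^{-1}.$$

For a scaling matrix $\Theta$, the normal equations have the matrix

$$A\Theta A^T=\begin{bmatrix}B&C\\C^T&D\end{bmatrix},\qquad B=N\Theta N^T,\quad C=N\Theta M^T,\quad D=M\Theta M^T.$$

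PCG is applied to the Schur complement $S=D-C^TB^{-1}C$. The preconditioner keeps the terms $i\le h$ of the series $S^{-1}=\sum_{i\ge0}(D^{-1}C^TB^{-1}C)^iD^{-1}$. The preconditioned matrix then has eigenvalues $1-\lambda_j^{h+1}$. We work with the eigenvalues of $S^{-1}D$,

$$\sigma_j=\frac1{1-\lambda_j},\qquad\sigma_1\ge\dots\ge\sigma_l\ge1.$$

Put $\bar A=\begin{bmatrix}0\\M\end{bmatrix}\in\mathbb R^{m\times n}$. For positive definite $\Theta$ and $\bar\Theta$, let $\sigma_j(\Theta,\bar\Theta)$ be the $j$-th largest eigenvalue of $(A\Theta A^T)^{-1}\bar A\bar\Theta\bar A^T$. When $\bar\Theta=\Theta$, the first $m-l$ columns of this matrix vanish and its last diagonal block is $S^{-1}D$. Hence $\sigma_j(\Theta,\Theta)=\sigma_j$ for $j\le l$. By the Courant–Fischer theorem,

$$\sigma_j(\Theta,\bar\Theta)=\max_{\dim\mathcal V=j}\ \min_{0\ne y\in\mathcal V}\frac{y^T\bar A\bar\Theta\bar A^Ty}{y^TA\Theta A^Ty}=\min_{\operatorname{codim}\mathcal V=j-1}\ \max_{0\ne y\in\mathcal V}\frac{y^T\bar A\bar\Theta\bar A^Ty}{y^TA\Theta A^Ty}.\tag{4}$$

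In the semidefinite order, $\sigma_j(\Theta,\bar\Theta)$ is therefore nonincreasing in $\Theta$ and nondecreasing in $\bar\Theta$. In particular, for any $\delta\ge1$,

$$\delta^{-1}\Theta\preceq\Theta'\preceq\delta\Theta\quad\Longrightarrow\quad\delta^{-2}\sigma_j(\Theta,\Theta)\le\sigma_j(\Theta',\Theta')\le\delta^2\sigma_j(\Theta,\Theta).\tag{5}$$

Unless marked otherwise, matrix norms are spectral norms. Index sets used as subscripts select columns, or principal submatrices of diagonal matrices.

## 3 Ratios of weights govern the spectrum ...

In this section $\Theta=\operatorname{diag}(\theta_p)$ and $\bar\Theta=\operatorname{diag}(\bar\theta_p)$ are positive diagonal matrices. The columns of $A$ and $\bar A$ are denoted by $a_p$ and $\bar a_p$.

A *basis* is a pair $(\mathcal I,\mathcal J)$ of subsets of $\{1,\dots,n\}$ such that $[A_{\mathcal I}\ \ \bar A_{\mathcal J}]$ is square and nonsingular. The two subsets may intersect. Write the tableau of a basis as

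$$[A_{\mathcal I}\ \ \bar A_{\mathcal J}]^{-1}[A\ \ \bar A]=\begin{bmatrix}*&T^+\\T^-&*\end{bmatrix},\qquad T^+\in\mathbb R^{|\mathcal I|\times n},\quad T^-\in\mathbb R^{|\mathcal J|\times n}.$$

Define

$$\kappa_+=\max\|T^+\|^2,\qquad\kappa_-=\max\|T^-\|^2,$$

where the maxima are over all bases and an empty matrix has norm zero. Both constants are at most the square of the usual condition number $\bar\chi$ of $[A\ \ \bar A]$ (see [19]).

Now renumber the variables so that $\theta_1\ge\dots\ge\theta_n$, breaking ties arbitrarily. Let $V_p=\operatorname{span}(a_1,\dots,a_p)$ and $\bar V_s=\operatorname{span}(\bar a_1,\dots,\bar a_s)$. The set $\mathcal L=\{s:\bar a_s\notin\bar V_{s-1}\}$ has $l$ elements. For $s\in\mathcal L$ define

$$\pi(s)=\min\{p:\bar a_s\in V_p+\bar V_{s-1}\}.$$

We have $\pi(s)\ge s$. Otherwise $\bar a_s\in V_{s-1}+\bar V_{s-1}$, and setting the first $m-l$ coordinates to zero would give $\bar a_s\in\bar V_{s-1}$. The pairs $(s,\pi(s))$ can be found by Gaussian elimination, and they depend on $\Theta$ only through the order of its entries.

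**Theorem 1** *Let $A$ have full row rank and let $\Theta$ be positive diagonal. Let $t_1\ge\dots\ge t_l\ge1$ be the ratios $\theta_s/\theta_{\pi(s)}$, $s\in\mathcal L$, in nonincreasing order. Then*

$$1-\frac{\kappa_-}{t_j}\le\lambda_j\le1-\frac1{\kappa_+t_j},\qquad j=1,\dots,l.\tag{6}$$

*More generally, if $\bar\theta_1\ge\dots\ge\bar\theta_n>0$ and the $t_j$ are the ordered ratios $\bar\theta_s/\theta_{\pi(s)}$, then*

$$t_j/\kappa_-\le\sigma_j(\Theta,\bar\Theta)\le\kappa_+t_j.\tag{7}$$

We need three lemmas. The first extracts computable bounds from any basis, in terms of

$$\alpha=\|\Theta_{\mathcal I}^{-1/2}T^+\bar\Theta^{1/2}\|^2,\qquad\beta=\|\bar\Theta_{\mathcal J}^{-1/2}T^-\Theta^{1/2}\|^2.$$

**Lemma 1** *Let $(\mathcal I,\mathcal J)$ be a basis with $|\mathcal J|=r$. Then $\sigma_{r+1}(\Theta,\bar\Theta)\le\alpha$ if $r<l$, and $\sigma_r(\Theta,\bar\Theta)\ge1/\beta$ if $r\ge1$.*

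*Proof* The subspace $\bar A_{\mathcal J}^Ty=0$ has codimension $r$. On it, $\bar A^Ty=(T^+)^TA_{\mathcal I}^Ty$, and so

$$y^T\bar A\bar\Theta\bar A^Ty\le\alpha\|\Theta_{\mathcal I}^{1/2}A_{\mathcal I}^Ty\|^2\le\alpha\,y^TA\Theta A^Ty.\tag{8}$$

The subspace $A_{\mathcal I}^Ty=0$ has dimension $r$. On it, $A^Ty=(T^-)^T\bar A_{\mathcal J}^Ty$, and in the same way $y^TA\Theta A^Ty\le\beta\,y^T\bar A\bar\Theta\bar A^Ty$. Both claims follow from (4). $\square$

The second lemma is a case of Schur's inequality for entrywise products [14].

**Lemma 2** *Let $T$ be a matrix, and let $\omega_i,\omega'_j>0$ satisfy $\omega_i\ge\omega'_j$ whenever $T_{ij}\ne0$. Then the matrix $T'$ with entries $T_{ij}(\omega'_j/\omega_i)^{1/2}$ satisfies $\|T'\|\le\|T\|$.*

*Proof* Let $f,g$ be unit vectors. For $\tau>0$, put $f_i(\tau)=f_i/\sqrt{\omega_i}$ if $\tau\le\omega_i$, and $f_i(\tau)=0$ otherwise. Define $g_j(\tau)$ likewise from $\omega'_j$. Then $\int_0^\infty\|f(\tau)\|^2d\tau=\int_0^\infty\|g(\tau)\|^2d\tau=1$, and

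$$\int_0^\infty f(\tau)^TTg(\tau)\,d\tau=\sum_{i,j}f_iT_{ij}g_j\frac{\min\{\omega_i,\omega'_j\}}{\sqrt{\omega_i\omega'_j}}=f^TT'g.$$

By the Cauchy–Schwarz inequality, the integral is at most $\|T\|$. $\square$

**Lemma 3** *In the setting of (7), let $t>0$. There is a basis with $|\mathcal J|=\#\{i:t_i>t\}$, and there is a basis with $|\mathcal J|=\#\{i:t_i\ge t\}$. Both can be chosen so that $\alpha\le\kappa_+t$ and $\beta\le\kappa_-/t$.*

*Proof* Give weight $t\theta_p$ to $a_p$ and weight $\bar\theta_s$ to $\bar a_s$. List the $2n$ columns by nonincreasing weight, preserving the index order within $A$ and within $\bar A$. Select each column that is not in the span of the preceding ones. The selected columns form a basis $(\mathcal I,\mathcal J)$.

Every column is a combination of selected columns of at least its own weight. Lemma 2 therefore applies to both $T^+$ and $T^-$, and gives

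$$\alpha/t=\|(t\Theta_{\mathcal I})^{-1/2}T^+\bar\Theta^{1/2}\|^2\le\kappa_+,\qquad t\beta=\|\bar\Theta_{\mathcal J}^{-1/2}T^-(t\Theta)^{1/2}\|^2\le\kappa_-.$$

It remains to count $\mathcal J$. If $p$ columns of $A$ precede $\bar a_s$, the columns preceding $\bar a_s$ span $V_p+\bar V_{s-1}$. Thus $\bar a_s$ is selected if and only if $s\in\mathcal L$ and $p<\pi(s)$. The last inequality says that $\bar a_s$ precedes $a_{\pi(s)}$. When ties are resolved in favour of $A$, this means $\bar\theta_s>t\theta_{\pi(s)}$. When they are resolved in favour of $\bar A$, it means $\bar\theta_s\ge t\theta_{\pi(s)}$. $\square$

*Proof of Theorem 1* Apply Lemma 3 with $t=t_j$. The first basis has $r=|\mathcal J|\le j-1$, so Lemma 1 gives

$$\sigma_j(\Theta,\bar\Theta)\le\sigma_{r+1}(\Theta,\bar\Theta)\le\kappa_+t_j.$$

The second basis has $r\ge j$, so

$$\sigma_j(\Theta,\bar\Theta)\ge\sigma_r(\Theta,\bar\Theta)\ge t_j/\kappa_-.$$

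This proves (7), and (6) is the case $\bar\Theta=\Theta$. $\square$

The constants cannot be improved in general. Take $N_1=[1]$ and $L_1=[\gamma]$ with $0<\gamma\le1$. The three bases of this problem give $\kappa_+=1+\gamma^2$ and $\kappa_-=\gamma^{-2}$. If the variable has weight $\theta\ge1$ and the slack has weight 1, then $t_1=\theta$ and $\sigma_1=1+\gamma^2\theta$. The upper bound is attained at $\theta=1$, and $\sigma_1/t_1\to1/\kappa_-$ as $\theta\to\infty$.

Suppose that $A$ is a node-arc incidence matrix with one row deleted, up to the signs of its rows, as for bipartite networks [8]. Then $[A\ \ \bar A]$ is totally unimodular, all tableau entries are $0$ or $\pm1$, and $\kappa_+\le mn$, $\kappa_-\le ln$.

For other matrices $\kappa_\pm$ may be large. The bounds of Lemma 1, however, can always be made accurate up to a factor that depends only on the dimensions. The proof uses the averaging argument of volume sampling [9].

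**Proposition 1** *Let $\bar\Theta=\Theta$ and $1\le j\le l$. Some basis with $|\mathcal J|=j-1$ satisfies $\sigma_j\le\alpha\le lmn\,\sigma_j$. Some basis with $|\mathcal J|=j$ satisfies $\sigma_j/(lmn)\le1/\beta\le\sigma_j$.*

*Proof* For $|\mathcal I|+|\mathcal J|=m$, put

$$\nu(\mathcal I,\mathcal J)=\frac{\det([A_{\mathcal I}\ \ \bar A_{\mathcal J}])^2\det\Theta_{\mathcal I}\det\Theta_{\mathcal J}}{\det(A\Theta A^T)}.$$

The Cauchy–Binet formula for $\det(A\Theta A^T+\tau\bar A\Theta\bar A^T)$ gives

$$\sum\nu(\mathcal I,\mathcal J)\tau^{|\mathcal J|}=\prod_{i=1}^l(1+\tau\sigma_i).$$

So the bases with $|\mathcal J|=r$ have total mass $E_r$, the $r$-th elementary symmetric function of $\sigma_1,\dots,\sigma_l$. Every $j$-subset of $\{1,\dots,l\}$ contains an index at least $j$, and every $(j-1)$-subset omits an index at most $j$. Hence

$$E_j\le l\sigma_jE_{j-1},\qquad E_{j-1}\le(l/\sigma_j)E_j.$$

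Consider a basis with $|\mathcal J|=j-1$. The columns of $T^+$ indexed by $\mathcal J$ vanish. For $p\in\mathcal I$ and $s\notin\mathcal J$, Cramer's rule gives

$$\nu(\mathcal I,\mathcal J)\,(T^+_{ps})^2\,\theta_s/\theta_p=\nu(\mathcal I\setminus\{p\},\mathcal J\cup\{s\}).$$

Each basis on the right arises in at most $mn$ ways, since $s$ has at most $m$ possible values and $p$ at most $n$. Bounding the spectral norm by the Frobenius norm,

$$\sum_{|\mathcal J|=j-1}\nu\,\alpha\le mnE_j\le lmn\,\sigma_jE_{j-1}.$$

Some basis in this sum therefore has $\alpha\le lmn\,\sigma_j$. Exchanging a column of $\bar A$ for a column of $A$ gives, in the same way,

$$\sum_{|\mathcal J|=j}\nu\,\beta\le mnE_{j-1}\le(lmn/\sigma_j)E_j.$$

The remaining two inequalities are Lemma 1. $\square$

To compare with (1), let $\mathcal J=\emptyset$, and let $\mathcal I$ consist of the slacks and a column basis of each $N_i$. The slack rows of $T^+$ form $M$, and its other rows vanish. Lemma 1 then becomes

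$$\rho\le\max_{\xi\ne0}\frac{\xi^T(\sum_iL_i\Theta_iL_i^T)\xi}{\xi^T(\Theta_0+\sum_iL_i\Theta_iL_i^T)\xi}.\tag{9}$$

This is what the proof of (1) gives when the eigenvector is unknown [6, (14)]. So that bound corresponds to one particular basis. In example (2), with $\theta_1=\theta_2=1$, the basis made of the two arcs gives $\rho\le1-1/(2+2\theta_0)$, which is exact in the limit $\theta_0\to0$.

### 3.1 The spectral radius and GUB constraints

The largest ratio can be described without the pairing.

**Proposition 2** *For $\bar a_s\ne0$, let $\eta(s)$ be the largest $\eta$ such that $\bar a_s\in\operatorname{span}\{a_p:\theta_p\ge\eta\}$. Then the ratio $t_1$ in (6) equals $\max_{s:\bar a_s\ne0}\theta_s/\eta(s)$.*

*Proof* For $s\in\mathcal L$, the definitions give $\theta_{\pi(s)}\ge\eta(s)$. So $t_1$ does not exceed the maximum.

Conversely, we claim that $\bar V_s\subseteq\operatorname{span}\{a_p:\theta_p\ge\theta_s/t_1\}$ for all $s$. The spaces on the right increase with $s$. For $s\notin\mathcal L$ we have $\bar V_s=\bar V_{s-1}$. For $s\in\mathcal L$ we have $\bar a_s\in V_{\pi(s)}+\bar V_{s-1}$ and $\theta_{\pi(s)}\ge\theta_s/t_1$. The claim follows by induction, and it gives $\eta(s)\ge\theta_s/t_1$. $\square$

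Suppose that the $L_i$ are diagonal, as in multicommodity flows. Then (9) is the GUB form of (1), namely $1/(1-\rho)\le\max_iD_{ii}/\Theta_{0i}$ [6, (20)].

Let $\theta_i^{\max}$ be the largest weight of a variable in linking row $i$, including its slack. Let $\eta_i$ be the largest $\eta$ such that the system $N\Delta x=0$, $M\Delta x=e_i$ has a solution supported on variables of weight at least $\eta$. Each nonzero column of $M$ is a multiple of some unit vector $e_i$, so Theorem 1 and Proposition 2 give

$$\frac1{\kappa_-}\max_i\frac{\theta_i^{\max}}{\eta_i}\le\frac1{1-\rho}\le\kappa_+\max_i\frac{\theta_i^{\max}}{\eta_i}.$$

Changing the slack alone is one solution of the system, so $\eta_i\ge\Theta_{0i}$. Any other solution, such as a rerouting of flow, can raise $\eta_i$. These are the solutions that (1) ignores.

## 4 ... and show what a regularization can achieve

Fix an interior point, order the variables by the entries $\hat\theta_p$ of $\hat\Theta$, and form the pairs $(s,\pi(s))$. For $q\ge0$, let $t_1(q)\ge\dots\ge t_l(q)$ be the numbers

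$$\frac{q+1/\hat\theta_{\pi(s)}}{q+1/\hat\theta_s},\qquad s\in\mathcal L.\tag{10}$$

Since $\hat\theta_s\ge\hat\theta_{\pi(s)}$, each of these is either identically 1 or strictly decreasing in $q$ with limit 1. The same is then true of each $t_j(q)$.

Let $\sigma_j[Q]$ be the value of $\sigma_j$ for the scaling $\Theta(Q)$. We call $Q$ *uniform of size $q$* if it equals $qI$ on the block variables and a diagonal matrix $0\preceq Q_0\preceq qI$ on the slacks. The choice $Q_0=0$ is the one in [6, Proposition 2].

**Theorem 2** *Let $q\ge0$ and $1\le j\le l$.*

(i) *If $Q$ is uniform of size $q$, then $\sigma_j[Q]\le\kappa_+t_j(q)$.*

(ii) *For every symmetric $Q$ with $0\preceq Q\preceq qI$, diagonal or not, $\sigma_j[Q]\ge t_j(q)/(1+\kappa_-)$.*

*Proof* (i) The entries of $\Theta(qI)$ are ordered like those of $\hat\Theta$, and their ratios are (10). So Theorem 1 proves the claim for $Q=qI$. Lowering $Q_0$ adds a positive semidefinite matrix to $D$ and leaves $C^TB^{-1}C$ unchanged. By the Courant–Fischer theorem, no $\lambda_j$ increases.

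(ii) Since $\Theta(qI)\preceq\Theta(Q)\preceq\hat\Theta$, (4) gives $\sigma_j[Q]\ge\sigma_j(\hat\Theta,\Theta(qI))$. The last two matrices are diagonal with entries in the same order, so (7) applies. Their ratios are

$$\frac{1/\hat\theta_{\pi(s)}}{q+1/\hat\theta_s}\ge\frac{q+1/\hat\theta_{\pi(s)}}{q+1/\hat\theta_s}-1.$$

Therefore $t_j(q)\le1+\kappa_-\sigma_j[Q]\le(1+\kappa_-)\sigma_j[Q]$, because $\sigma_j[Q]\ge1$. $\square$

A uniform regularization thus lowers a two-sided estimate of every $\sigma_j$ with $t_j(0)>1$, with no assumption on eigenvectors. Among all regularizations of norm at most $q$, it is optimal within the factor $\kappa_+(1+\kappa_-)$, for all $j$ at once.

It also satisfies $\sigma_j[Q]\le\kappa_+\kappa_-\sigma_j[0]$, by (i) and Theorem 1. Example (2) shows that no such bound holds for arbitrary diagonal $Q$. The true eigenvalues need not decrease, as the example after Proposition 2 of [6] shows for a nonuniform $Q$, and we do not claim exact monotonicity.

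## 5 The spectrum near an optimal solution

In this section we make two assumptions.

**(A1)** The bounds $u$ are finite, and some $\bar x$ satisfies $A\bar x=b$ and $0<\bar x<u$. Problem (3) has a primal-dual solution $(x^*,y^*,z^*,w^*)$ with $x^*+z^*>0$ and $u-x^*+w^*>0$. Such a strictly complementary solution always exists when $K=0$.

**(A2)** We consider points $(x,y,z,w)$ with $0<x<u$ and parameters $\mu\to0$ such that, for a fixed $\Gamma\ge1$ and all $p$,

$$Ax=b,\qquad\|A^Ty+z-w-c-Kx\|\le\Gamma\mu,\qquad x_pz_p,\ (u_p-x_p)w_p\in[\mu/\Gamma,\Gamma\mu].$$

This covers the usual wide neighbourhoods of the central path. It also covers the regularized path of [6], whose dual residual is $\mu Qx$ for a fixed $Q$.

We write $f\asymp g$ if $f/g$ stays between two positive constants that depend only on the problem and on $\Gamma$. Let

$$\mathcal F=\{p:0<x_p^*<u_p\},\qquad\mathcal F_0=\{p\in\mathcal F:K_{pp}=0\}.$$

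The next lemma follows the standard argument of Güler and Ye [12].

**Lemma 4** *Under (A1) and (A2), $\hat\theta_p\asymp1/\mu$ on $\mathcal F_0$, $\hat\theta_p\asymp1$ on $\mathcal F\setminus\mathcal F_0$, and $\hat\theta_p\asymp\mu$ outside $\mathcal F$.*

*Proof* Put $v=u-x$, $v^*=u-x^*$ and $\bar v=u-\bar x$. Multiply the dual residual by $\bar x-x$, which is bounded and lies in the null space of $A$. This gives

$$\bar x^Tz+\bar v^Tw=x^Tz+v^Tw+O(1).$$

Hence $z$ and $w$ are bounded. It follows that $z_p/x_p=z_p^2/(x_pz_p)=O(1/\mu)$, and likewise $w_p/v_p=O(1/\mu)$.

Next subtract the dual equation at the solution, and multiply by $x-x^*$:

$$(x-x^*)^T(z-z^*)+(v-v^*)^T(w-w^*)=(x-x^*)^TK(x-x^*)+O(\mu).$$

The quadratic term is nonnegative, so

$$x^Tz^*+(x^*)^Tz+v^Tw^*+(v^*)^Tw=O(\mu).$$

If $p\in\mathcal F$, then $z_p$ and $w_p$ are $O(\mu)$. So $x_p\asymp v_p\asymp1$ by (A2), and $z_p/x_p+w_p/v_p\asymp\mu$.

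If $x_p^*=0$, then $z_p^*>0$ and $x_p=O(\mu)$. So $z_p/x_p\ge\mu/(\Gamma x_p^2)$ is at least a constant times $1/\mu$. The case $x_p^*=u_p$ is symmetric. Adding $K_{pp}$ and inverting proves the lemma. $\square$

For index sets $\mathcal X\subseteq\mathcal Y$, let $d(\mathcal X,\mathcal Y)=\operatorname{rank}[A_{\mathcal Y}\ \ \bar A_{\mathcal X}]-\operatorname{rank}A_{\mathcal Y}$. Define

$$d=d(\mathcal F,\mathcal F)=\operatorname{rank}N_{\mathcal F}+\operatorname{rank}M_{\mathcal F}-\operatorname{rank}A_{\mathcal F},$$

$$d_2=d(\mathcal F_0,\mathcal F),\qquad d_1=d+d(\mathcal F_0,\mathcal F_0)-d_2.$$

**Theorem 3** *Assume (A1) and (A2), and use the scaling $\Theta(Q)$, where $Q$ may vary with $\mu$.*

(i) *If $Q$ is diagonal and $0\preceq Q\preceq\Gamma\mu I$, then*

$$1-\lambda_j\asymp\begin{cases}\mu^2&\text{for }j\le d_2,\\ \mu&\text{for }d_2<j\le d_1,\\ 1&\text{for }j>d_1.\end{cases}$$

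*For linear problems $d_1=d_2=d$. For $K\succ0$ we have $d_2=0$ and $d_1=d$.*

(ii) *Let $K=0$ and $0\le q\le1/\mu$. If $Q$ is uniform of size $q$, then $1-\lambda_j\asymp\mu(\mu+q)$ for $j\le d$, and $1-\lambda_j\asymp1$ for $j>d$. For every $Q$ with $0\preceq Q\preceq qI$, we have $1-\lambda_j=O(\mu(\mu+q))$ for $j\le d$.*

*Proof* Take $\mu<1$. Let $\tilde\Theta$ be diagonal, with entries $1/\mu$, $1$ and $\mu$ on the three sets of Lemma 4. Then $\Theta(Q)$ and $(\tilde\Theta^{-1}+Q)^{-1}$ are within a constant factor of each other in the semidefinite order. By (5), we may replace $\hat\Theta$ by $\tilde\Theta$. In case (i) we may also drop $Q$, because $\tilde\Theta^{-1}\succeq\mu I$.

Order the variables according to $\tilde\Theta$, so that $\mathcal F_0$ and $\mathcal F$ are initial segments. The dimension of $V_p+\bar V_s$ exceeds that of $V_p+\bar V_{s-1}$ exactly when $s\in\mathcal L$ and $\pi(s)>p$. Summing over $s$, for initial segments $\mathcal X\subseteq\mathcal Y$ we obtain

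$$\#\{s\in\mathcal L\cap\mathcal X:\pi(s)\notin\mathcal Y\}=d(\mathcal X,\mathcal Y).$$

Every ratio is $\mu^{-2}$, $\mu^{-1}$ or 1. It is $\mu^{-2}$ when $s\in\mathcal F_0$ and $\pi(s)\notin\mathcal F$, which happens for $d_2$ pairs. It exceeds 1 when the pair starts inside and ends outside at least one of $\mathcal F_0$ and $\mathcal F$. By inclusion and exclusion, this happens for $d_1$ pairs. Theorem 1 now proves (i). The two special cases are $\mathcal F_0=\mathcal F$ and $\mathcal F_0=\emptyset$.

In (ii), $d$ of the numbers (10) equal

$$\frac{q+1/\mu}{q+\mu}\asymp\frac1{\mu(\mu+q)},$$

and the others equal 1. Theorem 2 gives both claims. $\square$

For linear problems, $d$ has a simple meaning. By strict complementarity, the optimal multipliers $y$ have affine hull $y^*+\ker A_{\mathcal F}^T$. Their linking components therefore form a set of dimension

$$\dim\ker A_{\mathcal F}^T-\dim\ker N_{\mathcal F}^T=d+(l-\operatorname{rank}M_{\mathcal F}).$$

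So, without regularization, *$\rho$ stays away from 1 whenever the optimal multipliers of the linking constraints are unique.* If $M_{\mathcal F}$ has full row rank, this condition is also necessary. By contrast, the GUB form of (1) tends to 1 as soon as an active linking constraint contains a variable of $\mathcal F$.

Part (i) also quantifies the advantage of quadratic problems reported in [6]: when $d>0$, a positive definite $K$ gives $1-\rho\asymp\mu$ instead of $\mu^2$. A regularization proportional to $\mu$ changes neither the order nor the number of eigenvalues that tend to 1. It can improve the constants, which may matter in practice. For a linear problem with $d>0$, part (ii) shows that no regularization of norm $o(1/\mu)$ keeps $\rho$ away from 1 at points satisfying (A2).

### 5.1 Removing the eigenvalues close to 1

The bases of Section 3 supply vectors that remove these eigenvalues. For $R\in\mathbb R^{l\times r}$ of rank $r$, consider the balancing preconditioner [16]

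$$P=\Pi D^{-1}\Pi^T+R(R^TSR)^{-1}R^T,\qquad\Pi=I-R(R^TSR)^{-1}R^TS.$$

For $r=0$ this is $D^{-1}$, and $I-PS=D^{-1}C^TB^{-1}C$.

Given a basis with $|\mathcal J|=r$, let $Y\in\mathbb R^{m\times r}$ solve $A_{\mathcal I}^TY=0$, $\bar A_{\mathcal J}^TY=I$. The *matrix of the basis* is the matrix $R$ formed by the last $l$ rows of $Y$. It has rank $r$, since $M_{\mathcal J}^TR=I$.

**Theorem 4** *Let $\Theta=\bar\Theta$ be positive diagonal and let $r<l$.*

(i) *For every $R$ of rank $r$, the eigenvalues of $I-PS$ are nonnegative and the largest is at least $\lambda_{r+1}$.*

(ii) *If $R$ is the matrix of a basis, the spectral radius of $I-PS$ is at most $1-1/\alpha$. In particular, for each $j\le l$, a matrix $R$ with at most $j-1$ columns gives spectral radius at most $1-1/(\kappa_+t_j)$.*

*Proof* We use the inner product defined by $S$. In it, $\Pi$ is the orthogonal projector whose kernel is the range of $R$. The matrix $I-D^{-1}S$ is self-adjoint, with eigenvalues $\lambda_j\ge0$. Since $\Pi^TS=S\Pi$,

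$$I-PS=\Pi(I-D^{-1}S)\Pi.$$

The range of $\Pi$ has codimension $r$, so the Courant–Fischer theorem gives (i).

For (ii), take $v\ne0$ in the range of $\Pi$, so that $R^TSv=0$. Let $y=(-B^{-1}Cv,\ v)$, which satisfies $y^TA\Theta A^Ty=v^TSv$. Put $y'=y-Y\bar A_{\mathcal J}^Ty$. Then $\bar A_{\mathcal J}^Ty'=0$ and $A_{\mathcal I}^Ty'=A_{\mathcal I}^Ty$. The last $l$ components of $y'$ form the vector $v'=v-RM_{\mathcal J}^Tv$. The first inequality of (8), applied to $y'$, gives

$$v'^TDv'\le\alpha\|\Theta_{\mathcal I}^{1/2}A_{\mathcal I}^Ty\|^2\le\alpha\,v^TSv.$$

By $R^TSv=0$ and the Cauchy–Schwarz inequality,

$$v^TSv=v^TSv'\le(v^TSD^{-1}Sv)^{1/2}(\alpha\,v^TSv)^{1/2}.$$

Hence $v^TS(I-D^{-1}S)v\le(1-1/\alpha)\,v^TSv$, which proves the first claim. For the second, use the first basis of Lemma 3 with $t=t_j$. $\square$

**Corollary 1** *In the setting of Theorem 3(i), there is a matrix $R$ with $d_1$ columns, independent of $\mu$, for which the spectral radius of $I-PS$ stays bounded away from 1. This is impossible with fewer columns, even if they depend on $\mu$.*

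*Proof* Take the first basis of Lemma 3 for $\tilde\Theta$ and $t=1$. The list of columns is the same for all $\mu<1$, so the basis is too. It has $|\mathcal J|=d_1$ and $\alpha\le\kappa_+$. Replacing $\tilde\Theta$ by $\Theta(Q)$ multiplies $\alpha$ by a bounded factor, so Theorem 4(ii) applies. If $d_1=l$, then simply $P=S^{-1}$. The last claim follows from Theorem 4(i), because $\lambda_{d_1}\to1$ when $d_1\ge1$. $\square$

## 6 Conclusions

Up to factors that do not depend on the scaling, the numbers $1/(1-\lambda_j)$ are ratios of scaling weights. This turns the upper bound of [6] into a two-sided description of the whole spectrum, and it identifies the best regularization of a given norm up to the same kind of factors. Under (A1) and (A2), it also gives the number of eigenvalues that tend to 1, their rates, and a deflation space of minimum dimension that removes them.

The results have limits. Bound (6) need not be numerically smaller than (1) for a particular scaling, and we prove no polynomial bound on $\kappa_\pm$ for multicommodity flows. Proposition 1 avoids these constants, but it only asserts that good bases exist. Finally, we report no computational experiments, so the practical cost of computing the pairs and the deflation vectors remains to be assessed.
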